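# Greedy Choice with Fading Memory: Coherent Risk Attitudes and Exact Conditions for Expected Payoff and Maximin

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly takes the action with the highest weighted average of past payoffs, except when she makes a mistake. Payoffs are bounded and i.i.d. The weights form an arbitrary triangular array in which the weight of each fixed observation tends to zero. If mistakes never stop but are sufficiently rare, in the long run she maximizes a law invariant coherent utility. Every such utility is generated by some array. I determine exactly which arrays generate the two extreme utilities. Expected payoff arises if and only if the rows are asymptotically mixtures of sample means from a family with subexponentially many samples of each size. Maximin arises if and only if no fixed positive share of all late rows is such a mixture from a family with at most exponentially many samples of each size. The first criterion extends to all regular summability matrices and characterizes the Borel property studied by Hill (1951).

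*JEL classification: D81, D83.*

*Keywords: Adaptive learning, memory, bandit problem, coherent risk measure, Borel property.*

# 1 Introduction

An agent who knows little about her environment can get by with one number per action, an average of what that action has paid. She then takes the action whose number is largest. I ask which attitudes to risk the weights in this average can produce, and how the attitude can be read off from the weights.

The model goes back to Sarin and Vahid (1999), where the weights are geometric and choice converges to the maximin action. Sarin (2000) studies rules with bounded memory. Vostroknutov (2007) lets the weights change with experience, so that they form a triangular array. He obtains maximin when the weight stays on recent payoffs. When all weights become small, he shows that the assessments converge in probability to the expected payoffs. He suggests that these are the only two modes of behavior. His results leave open what else is possible and where the boundaries of the two modes lie.

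I answer both questions for bounded i.i.d. payoffs and all arrays in which each fixed observation is eventually forgotten. When mistakes are sufficiently rare but do not stop, the possible modes are exactly the law invariant coherent utilities (Proposition 2.5). Expected payoff and maximin are the largest and the smallest member of this class.

The boundaries of the two modes are found by counting. Write the weights as mixtures of plain sample means, and ask how many different samples of each size are needed. The mode is expected payoff exactly when subexponentially many samples account for almost all the weight (Proposition 3.2). With a constant probability of mistakes, this is also the exact condition for the best action to be ranked first from some period on, almost surely and in every problem. The mode is maximin exactly when exponentially many samples cannot account for any fixed share of the weight (Proposition 3.4).

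The first criterion settles an old question about weighted averages. A summability matrix $(a_{nk})$ has the *Borel property* if it sums almost every sequence of zeros and ones to $1/2$. Hill (1951) showed that $\sum_k a_{nk}^2\to0$ is necessary, and that $\sum_n\exp(-\delta/\sum_k a_{nk}^2)<\infty$ for all $\delta>0$ is sufficient. I know of no earlier condition on the entries that is both necessary and sufficient for all regular matrices. Corollary 3.3 gives one.

The proofs build on several known results. The first proposition combines the trapping argument of Sarin and Vahid (1999) with the representation of Kusuoka (2001). The second starts from the theorem of Bednorz and Latała (2014), which by itself gives a criterion in terms of chains of signed vectors. The new step replaces these chains by plain sample means. The third combines a duality argument with the method of Park and Pham (2024) for selector processes.

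In computer science the rule is known as $\varepsilon$-greedy (Sutton and Barto, 1998). Its tendency to avoid risk is the hot stove effect of Denrell and March (2001) and Denrell (2007). Haupt and Narayanan (2024) establish this tendency for sample means when a safe action and a symmetric risky action have equal expectations. Fudenberg, Lanzani, and Strack (2026) study agents who recall a random subset of their experiences.

Section 2 describes the model and its modes. Section 3 characterizes the two extreme ones, Section 4 estimates the rate of convergence, and Section 5 concludes. The longer proofs and the quoted theorems are in the Appendix.

# 2 The Model with Fading Memory

There are $J\ge2$ actions. Action $i$ pays a bounded random amount $X_i$, drawn independently in each period. Only the payoff of the chosen action is observed. We may therefore give each action its own i.i.d. list $X_{i1},X_{i2},\dots$ of payoffs, drawn in advance. Let the number $X_{i0}$ be its initial assessment. After $n$ trials of action $i$ the assessment is

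$$\alpha_i(n)=\sum_{k=0}^n w_{nk}X_{ik}.$$

Each row $w_n=(w_{n0},\dots,w_{nn})$ is a probability vector, and the array $w$ is the same for all actions. In the notation of Vostroknutov (2007), $w_{nk}=\lambda_{n,n-k}$.

**Definition 2.1** *The array is* fading *if $\lim_n w_{nk}=0$ for every $k$.*

All arrays in this paper are fading. This covers finite memory, geometric weights, and Cases I and II of Vostroknutov (2007). It excludes lasting first impressions.

The *leader* is an action with the highest current assessment, with ties broken in any way. In period $t$ the decision maker plays the leader, unless she makes a mistake and plays one of the other actions uniformly at random. Mistakes occur independently with given probabilities $\varepsilon_t\le1/2$. Throughout I assume $\sum_t\varepsilon_t=\infty$. By the conditional Borel–Cantelli lemma, every action is then tried infinitely often.

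For a bounded random variable $X$, let $\mathbf X=(X_0,X_1,\dots)$ be a sequence of independent copies. Write $\langle w_n,\mathbf X\rangle=\sum_kw_{nk}X_k$, and write $\min X$ for the essential infimum.

**Definition 2.2** *The* mode *of the array is the functional $U_w(X)=\liminf_n\langle w_n,\mathbf X\rangle$.*

Changing finitely many $X_k$ does not change this limit. So it is almost surely constant by the zero-one law, and $\liminf_n\alpha_i(n)=U_w(X_i)$. Fatou's lemma gives

$$\min X\le U_w(X)\le E[X].$$

The mode shows in behavior whatever the rate of mistakes.

**Proposition 2.3** *Let one action pay $X$ and the other pay a constant $v$. Almost surely, the safe action is the leader finitely often if $v<U_w(X)$ and infinitely often if $v>U_w(X)$.*

**Proof.** Both actions are tried infinitely often. The safe assessment tends to $v$, and the risky one runs through a sequence with lower limit $U_w(X)$. ∎

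## 2.1 The Representation Result

The following axioms are those of Artzner et al. (1999), with the sign reversed and law invariance added. Random variables are defined on a standard atomless probability space.

**Definition 2.4** *A real functional $U$ on bounded random variables is a* law invariant coherent utility *if it depends only on the distribution and satisfies:*

1. *$U(X)\le U(Y)$ whenever $X\le Y$;*
2. *$U(aX+c)=aU(X)+c$ for all $a\ge0$ and $c\in\mathbb R$;*
3. *$U(X+Y)\ge U(X)+U(Y)$.*

**Proposition 2.5**

*(i) For every fading array, $U_w$ is a law invariant coherent utility. There is a function $\psi(t)\to\infty$, depending only on $w$, with the following property. Suppose that $\sum_t\varepsilon_t=\infty$ and $\sum_{s\le t}\varepsilon_s\le\psi(t)$ for all large $t$. Then in every decision problem, almost surely, the frequency of each action that does not maximize $U_w(X_i)$ tends to zero.*

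*(ii) Every law invariant coherent utility equals $U_w$ for some array with $\max_kw_{nk}\to0$.*

**Proof.** See Appendix 6.1.

An action whose assessment has dropped below the level that another action eventually guarantees can be revived only by a mistake. When mistakes are rare, actions are therefore compared by their recurring low points. For the converse, the decision maker goes over a large stock of old payoffs and weighs them in every possible order. Sooner or later she puts the largest weights on the worst ones.

Small weights thus put no restriction on the mode. Suppose, for instance, that she averages her last $\lceil\sqrt{\log n}\,\rceil$ payoffs. There are $n^{1-o(1)}$ disjoint windows before trial $n$, and each consists of nearly worst payoffs with probability $n^{-o(1)}$. The mode is maximin, although the assessments converge in probability to the mean.

# 3 The Two Extreme Modes

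A *sample* is a nonempty finite set $A\subset\{0,1,2,\dots\}$ of trials. Let $u_A$ be the uniform probability vector on $A$, so that $\langle u_A,\mathbf X\rangle$ is a plain sample mean.

**Definition 3.1** *A* repertoire *is a family $\mathcal A$ of samples. Its* growth rate *is*

$$h(\mathcal A)=\inf\Big\{h>0:\ \sum_{A\in\mathcal A}e^{-h|A|}<\infty\Big\},\qquad\inf\emptyset=\infty .$$

Growth rate zero means that there are at most $e^{o(s)}$ samples of size $s$, with finitely many of each size. Finite growth rate means that there are at most $e^{Cs}$, for some $C$.

Write $\operatorname{conv}\mathcal A$ and $\operatorname{cone}\mathcal A$ for the finite convex and the finite nonnegative combinations of the vectors $u_A$, $A\in\mathcal A$. Distances are measured in $\ell_1$.

## 3.1 The Expected Payoff Result

**Proposition 3.2** *For a fading array the following statements are equivalent.*

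*(a) For every bounded $X$, $\langle w_n,\mathbf X\rangle\to E[X]$ almost surely. In particular, the mode is expected payoff.*

*(b) $U_w(X)=E[X]$ for one bounded nonconstant $X$.*

*(c) For a given constant probability of mistakes $\varepsilon\in(0,1/2]$ and every decision problem, almost surely the leader has maximal expected payoff in all but finitely many periods.*

*(d) There is a repertoire $\mathcal A$ with $h(\mathcal A)=0$ such that $\operatorname{dist}(w_n,\operatorname{conv}\mathcal A)\to0$.*

**Proof.** See Appendix 6.1.

That (d) is sufficient follows from a union bound over the samples. The substance is that it is necessary: whenever weighted averages obey the strong law for bounded payoffs, a union bound over suitable sample means explains why. The samples need not be visible in any single row. The proof extracts them from the geometry of all late rows together.

The same argument handles negative entries and infinite rows. A real matrix with rows $a_n$ is *regular* if $\sup_n\|a_n\|_1<\infty$, every column tends to zero, and the row sums tend to one. Let $a_n^+$ and $a_n^-$ be the positive and negative parts of $a_n$.

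**Corollary 3.3** *A regular matrix has the Borel property if and only if there is a repertoire $\mathcal A$ with $h(\mathcal A)=0$ such that*

$$\operatorname{dist}(a_n^+,\operatorname{cone}\mathcal A)\to0\quad\text{and}\quad\operatorname{dist}(a_n^-,\operatorname{cone}\mathcal A)\to0 .$$

**Proof.** See Appendix 6.1.

## 3.2 The Maximin Result

Let $\xi_p$ equal one with probability $p$ and zero otherwise. The number $-U_w(-\xi_p)$ is the premium that the decision maker would pay to avoid a unit loss of probability $p$. It is monotone in $p$, so we can define her *weight on the worst case*

$$\kappa(w)=\lim_{p\downarrow0}\,-U_w(-\xi_p).$$

On the side of the array, call $c\in[0,1]$ an *averaged share* if there is a repertoire $\mathcal A$ with $h(\mathcal A)<\infty$ such that, for all large $n$,

$$w_n\ge c\,v_n\ \text{ coordinatewise, for some } v_n\in\operatorname{conv}\mathcal A .$$

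Let $c(w)$ be the supremum of the averaged shares.

**Proposition 3.4** *For every fading array, $\kappa(w)=1-c(w)$. The mode is maximin, that is, $U_w(X)=\min X$ for all bounded $X$, if and only if $c(w)=0$.*

**Proof.** See Appendix 6.1.

So the fear of an arbitrarily rare disaster is exactly the part of memory that no repertoire of finite growth rate can account for. For example, put half of the weight on the last payoff and half on the mean of all payoffs. Then $U_w(X)=\frac12\min X+\frac12E[X]$ and $c(w)=1/2$.

Between the extremes, the growth rate still bounds the mode. Define

$$V_h(X)=\sup_{\theta>0}\ -\frac{h+\log E[e^{-\theta X}]}{\theta},$$

which up to sign is the entropic value at risk of Ahmadi-Javid (2012). Lemma 6.1 shows that $U_w\ge V_h$ whenever the rows approach the mixtures from a repertoire of growth rate $h$. For windows of length $\lceil(\log n)/h\rceil$ this is the lower bound in the law of Erdős and Rényi (1970).

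# 4 Rate of Convergence

Repertoires also determine, up to a power, how fast the assessments settle down. Let $\sigma=(\sigma_0,\sigma_1,\dots)$ be independent fair signs. The expected worst error after $N$ trials of a fair bet is

$$\Delta_N=E\sup_{n\ge N}|\langle w_n,\sigma\rangle|.$$

Its deterministic counterpart $\delta_N$ is the infimum of all $\delta>0$ for which some repertoire satisfies

$$\sum_{A\in\mathcal A}e^{-\delta|A|}\le\delta\qquad\text{and}\qquad\operatorname{dist}(w_n,\operatorname{conv}\mathcal A)\le\delta\ \text{ for all } n\ge N. \tag{1}$$

**Proposition 4.1**

*(i) There is a universal constant $L$ such that $\delta_N^3/L\le\Delta_N\le5\sqrt{\delta_N}$ for every array and every $N$.*

*(ii) Let payoffs and initial assessments lie in $[0,1]$. Let every suboptimal expected payoff be at least $\gamma\in(0,1]$ below the best, and let $\delta_N<\delta<\gamma^2/16$. With probability at least $1-2J\delta$, the leader has maximal expected payoff in every period by which all actions have been tried $N$ times.*

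**Proof.** See Appendix 6.1.

I do not claim that the exponents in (i) are the best possible.

# 5 Conclusion

With fading memory and sufficiently rare mistakes, weighted averaging leads to a law invariant coherent utility, and it can lead to any of them. An experiment that finds behavior between maximin and expected payoff therefore does not refute the model. What the model does predict is that this utility respects second order stochastic dominance and is superadditive, and that choices survive a positive affine change of all payoffs.

Several questions remain. The array built for Proposition 2.5(ii) dwells on old payoffs, and psychologically natural restrictions on the weights may shrink the class of modes. Section 3 gives deterministic formulas only for the extreme modes and the weight on the worst case, and not for $U_w$ in general. Unbounded payoffs would require conditions that also involve the tails.

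# 6 Appendix

## 6.1 Proofs

The letter $L$ denotes universal constants, which may change from line to line.

**Proof of Proposition 2.5(i).** Write $U=U_w$. The axioms follow from the corresponding properties of the lower limit, applied to independent copies of the pair $(X,Y)$.

*Step 1: choice of $\psi$.* Let $\mathcal D$ be the countable set of pairs $(Y,v)$ in which the law of $Y$ has finitely many rational values with rational probabilities, and $v>U(Y)$ is rational. For such a pair, let $\nu_r$ be the $r$th index $n$ with $\langle w_n,\mathbf Y\rangle<v$. It is almost surely finite.

Enumerate $\mathcal D$. Choose a strictly increasing integer function $\varphi$ such that $P(\nu_r>\varphi(r))\le2^{-r}$ for each of the first $r$ pairs. For every pair we then have $\nu_r\le\varphi(r)$ for all large $r$, almost surely. For large $t$ put

$$\psi(t)=\tfrac13\max\{r:\varphi(r)\le\sqrt t\}.$$

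*Step 2: if $X$ is bounded and $v>U(X)$, there is $(Y,v')\in\mathcal D$ with $v'<v$ and $Y\ge X$ in a suitable coupling.* Round $X$ up to a grid of rational mesh $\delta$. The result $X'$ has $U(X')\le U(X)+\delta$. Next replace $X'$ by its largest value with a conditional probability of at most $\delta$, chosen so that the resulting variable $Y$ has rational probabilities.

Given the sequence $\mathbf X'$, select indices $n_l$ with $\langle w_{n_l},\mathbf X'\rangle\to U(X')$. If $D$ is the length of the range of $X'$, then

$$E[\langle w_{n_l},\mathbf Y\rangle\mid\mathbf X']\le\langle w_{n_l},\mathbf X'\rangle+\delta D.$$

The conditional Fatou lemma gives $U(Y)\le U(X')+\delta D$. This is less than $v$ for small $\delta$, and any rational $v'\in(U(Y),v)$ will do.

*Step 3: behavior.* Suppose $U(X_j)<v<U(X_i)$. Call $n$ *low* if $\alpha_j(n)<v$. Apply Step 2 to $X_j$. Since $w_{n0}\to0$, every large $n$ with $\langle w_n,\mathbf Y\rangle<v'$ is low. Hence there is an almost surely finite $C$ such that the $r$th low index is at most $\varphi(r+C)$ for all large $r$.

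From some period $t_0$ on, the assessment of $i$ exceeds $v$. After $t_0$, action $j$ can move past a low index only through a mistake. Let $K(t)$ be the number of mistakes up to period $t$. For large $t$, action $j$ has then been played at most $\varphi(K(t)+t_0+1+C)$ times.

The strong law for independent events gives $K(t)/\sum_{s\le t}\varepsilon_s\to1$. So eventually $K(t)+t_0+1+C\le3\psi(t)$, and $j$ has been played at most $\sqrt t$ times. ∎

**Proof of Proposition 2.5(ii).** The construction uses the sample version of spectral risk measures (Acerbi, 2002). Let $U=\inf_{g\in\mathcal G}U^g$ as in Theorem 6.4. For $X$ with values in $[a,b]$ and distribution function $F$,

$$U^g(X)=a+\int_a^b\big(1-g(F(x))\big)\,dx. \tag{2}$$

This is continuous in $g$ for the uniform norm. So we can choose $g_1,g_2,\dots\in\mathcal G$, dense in $\mathcal G$ and with every term repeated infinitely often, and then $\liminf_rU^{g_r}(X)=U(X)$ for all $X$. Choose integers $m_r\ge r$ with $g_r(m_r^{-1/3})\le1/r$.

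Stage $r$ of the array consists of $m_r!$ consecutive rows. They are placed after row $m_r$ and after all earlier stages. These rows assign the weights

$$g_r(l/m_r)-g_r((l-1)/m_r),\qquad l=1,\dots,m_r,$$

to the trials $1,\dots,m_r$, in every possible order. Each remaining row $n\ge1$ is uniform on $\{1,\dots,n\}$. By concavity the weights of stage $r$ are nonincreasing in $l$ and at most $1/r$. Hence $\max_kw_{nk}\to0$.

The smallest assessment in stage $r$ matches the largest weights with the smallest payoffs. It equals (2) with $g=g_r$ and with $F$ replaced by the empirical distribution function $F_r$ of $X_1,\dots,X_{m_r}$.

By Theorem 6.5 and the Borel–Cantelli lemma, $\sup_x|F_r(x)-F(x)|\le m_r^{-1/3}$ for all large $r$. Concavity gives $|g_r(s)-g_r(s')|\le g_r(|s-s'|)$. So the smallest assessment in stage $r$ is eventually within $(b-a)/r$ of $U^{g_r}(X)$. Along the remaining rows the assessments tend to $E[X]\ge U(X)$. Therefore $U_w(X)=U(X)$. ∎

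The next lemma supplies the easy direction of both results in Section 3.

**Lemma 6.1** *Let $h=h(\mathcal A)<\infty$. Let $v_n\in\operatorname{cone}\mathcal A$ be bounded in $\ell_1$ and tend to zero in every coordinate. For every bounded $X$, almost surely,*

$$\liminf_n\big(\langle v_n,\mathbf X\rangle-\|v_n\|_1V_h(X)\big)\ge0 .$$

*Moreover, $V_0(X)=E[X]$, and $V_h(-\xi_p)\to0$ as $p\downarrow0$.*

**Proof.** Let $x<V_h(X)$. There are $\theta>0$ and $h'>h$ with $\theta x+\log E[e^{-\theta X}]\le-h'$. Markov's inequality gives $P(\langle u_A,\mathbf X\rangle\le x)\le e^{-h'|A|}$, which is summable over $\mathcal A$. So only finitely many samples have mean at most $x$.

The coefficient of a fixed $u_A$ in $v_n$ is at most $|A|v_n(k)$ for $k\in A$, so it tends to zero. The exceptional samples therefore do not matter in the limit. Now let $x\uparrow V_h(X)$.

Jensen's inequality gives $V_h(X)\le E[X]$, and letting $\theta\to0$ gives equality for $h=0$. The choice $\theta=\log(1/p)$ gives $V_h(-\xi_p)\ge-(h+\log2)/\log(1/p)$. ∎

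The following lemma is the main step toward Proposition 3.2. Stopping each coordinate at a level-dependent threshold is a familiar device in chaining (Talagrand, 2014). Here it is used to produce nonnegative pieces with large level sets.

**Lemma 6.2**

*(i) There is a universal constant $L_0$ with the following property. Let $T$ be a countable subset of the unit ball of $\ell_1$, let $b=E\sup_{w\in T}\langle w,\sigma\rangle^+>0$, and put $\delta=L_0b^{1/3}$. Then some repertoire satisfies*

$$\sum_{A\in\mathcal A}e^{-\delta|A|}\le\delta\qquad\text{and}\qquad\operatorname{dist}(w^+,\operatorname{cone}\mathcal A)\le\delta\ \text{ for all } w\in T .$$

*(ii) Let $a_n$ be nonzero vectors, bounded in $\ell_1$, with $E\sup_{n\ge N}|\langle a_n,\sigma\rangle|\to0$ as $N\to\infty$. Then some repertoire with $h(\mathcal A)=0$ satisfies $\operatorname{dist}(a_n^\pm,\operatorname{cone}\mathcal A)\to0$.*

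**Proof.** (i) For $\delta\ge1$ the empty repertoire works, and the conclusion weakens as $\delta$ grows. So it is enough to prove the claim with $\delta=b^{1/3}$ when $b$ is below a small universal constant.

*Step 1: chains.* Apply Theorem 6.6 to $T\cup\{0\}$. Translating $T_1$ and $T_2$ in opposite directions by an element of $T_1$, we may assume $0\in T_2$. Fix a representative of each cell of each partition, taking $0$ for the single cell of $\mathcal P_0$.

Let $w=a+x\in T$, with $\|a\|_1\le Lb$ and $x\in T_2$. Then $\|x\|_1\le L$. Let $y_j$ be the representative of $P_j(x)$, and put

$$d_j=\operatorname{diam}P_j(x)+2^{-j}b,\qquad\rho_j=2^{j/2}d_j,\qquad\tau_j=2^{-j/2}d_j .$$

We have

$$\sum_{j\ge0}\rho_j\le Lb,\qquad\|x-y_j\|_2\le d_j,\qquad\|y_j-y_{j-1}\|_2\le d_{j-1}.$$

*Step 2: nonnegative pieces.* For $j\ge1$ define

$$I_j=\{k:\ y_j(k)\ge\tau_j\ \text{ and }\ y_i(k)<\tau_i\text{ for all } i<j\},\qquad z_j=y_j\mathbf 1_{I_j},\qquad\mu_j=\|z_j\|_1 .$$

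The sets $I_j$ are finite and disjoint, $z_j\ge0$, and $\tau_j|I_j|\le\mu_j$. Since $d_j^2/\tau_j=\rho_j$, the Cauchy–Schwarz inequality gives

$$\sum_{k\in I_j}|x(k)-z_j(k)|\le d_j|I_j|^{1/2}\le(\rho_j\mu_j)^{1/2}. \tag{3}$$

It follows that $\mu_j\le\sum_{k\in I_j}|x(k)|+(\rho_j+\mu_j)/2$. Summing over $j$,

$$\sum_j\mu_j\le2\|x\|_1+\sum_j\rho_j\le L.$$

If $k$ lies in no $I_j$, then $y_j(k)<\tau_j$ for all $j$, so $x(k)\le0$. On $I_j$ we have $|x(k)^+-z_j(k)|\le|x(k)-z_j(k)|$. Summing (3) and applying Cauchy–Schwarz again,

$$\Big\|w^+-\sum_{j\ge1}z_j\Big\|_1\le\|a\|_1+\Big(\sum_j\rho_j\Big)^{1/2}\Big(\sum_j\mu_j\Big)^{1/2}\le L\sqrt b. \tag{4}$$

*Step 3: samples.* Put $R=b^{-1/2}\ge1$ and write $z_j=\int_0^\infty\mathbf 1_{\{z_j>r\}}\,dr$. Keep the level sets $\{z_j>r\}$ that have at least $2^jR$ elements, and discard the others.

The discarded part of $z_j$ is at most $z_j$ and is supported on a set $B\subset I_j$ with $|B|<2^jR$. On $I_j$ we have $y_{j-1}(k)<\tau_{j-1}$, so

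$$z_j(k)\le\tau_{j-1}+|y_j(k)-y_{j-1}(k)|.$$

The mass of the discarded part is therefore at most

$$|B|\tau_{j-1}+|B|^{1/2}d_{j-1}\le\big(2R+\sqrt{2R}\big)\rho_{j-1}\le4R\rho_{j-1}.$$

Over all $j$ this adds up to at most $LRb=L\sqrt b$.

Let $\mathcal A$ consist of all the kept level sets, for all $j\ge1$ and all $w\in T$. By (4), $\operatorname{dist}(w^+,\operatorname{cone}\mathcal A)\le L\sqrt b$. This is at most $b^{1/3}$ for small $b$.

*Step 4: counting.* The partitions are nested, so $z_j$ depends on $w$ only through the cell $P_j(x)$. There are thus at most $2^{2^j}$ possible vectors $z_j$. Each has at most one level set of a given size.

Hence $\mathcal A$ has no sample of size below $2R$. For $s\ge2R$, the number of samples of size $s$ is at most

$$\sum_{j\ge1:\ 2^jR\le s}2^{2^j}\le2\cdot2^{s/R}\le4^{s/R}.$$

For $\delta=b^{1/3}$ and small $b$ we have $(\log4)/R\le\delta/2$. Therefore, again for small $b$,

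$$\sum_{A\in\mathcal A}e^{-\delta|A|}\le\sum_{s\ge2R}e^{-\delta s/2}\le\frac4\delta\exp(-b^{-1/6})\le\delta .$$

(ii) Rescale so that $\|a_n\|_1\le1$. Choose $N_1<N_2<\dots$ so that part (i), applied to $\{\pm a_n:n\ge N_r\}$, has $\delta<2^{-r}$. From the resulting repertoire keep a finite subfamily $\mathcal A_r$ that approximates $a_n^\pm$ within $2^{-r}$ for $N_r\le n<N_{r+1}$.

Let $\mathcal A=\bigcup_r\mathcal A_r$ and $h>0$. The families with $2^{-r}>h$ contain finitely many samples in total. Each of the others contributes at most $2^{-r}$ to $\sum_Ae^{-h|A|}$. So $h(\mathcal A)=0$. ∎

For a probability vector $w$ and a nonzero $v\ge0$ we will use the inequality

$$\big\|w-v/\|v\|_1\big\|_1\le2\|w-v\|_1, \tag{5}$$

which lets us pass from the cone to the convex hull.

**Proof of Proposition 3.2.**

(d) implies (a). Take $v_n\in\operatorname{conv}\mathcal A$ with $\|w_n-v_n\|_1\to0$. These vectors tend to zero in every coordinate. Apply Lemma 6.1 to $X$ and to $-X$.

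(a) implies (c). Every action is tried infinitely often, so every assessment converges to the expected payoff.

(c) implies (b). Take any bounded nonconstant $X$. If $U_w(X)<E[X]$, choose $v$ strictly between these two numbers. By Proposition 2.3, a safe action paying $v$ is the leader infinitely often, contrary to (c).

(b) implies (d). Put $Y=E[X]-X$ and $M=\|Y\|_\infty$. By (b), $\limsup_n\langle w_n,\mathbf Y\rangle=0$. Bounded convergence gives $E\sup_{n\ge N}\langle w_n,\mathbf Y\rangle^+\to0$.

Draw signs independently across $k$, with $P(\sigma_k=1\mid Y_k)=\frac12+\frac{Y_k}{2M}$. They are fair, and $E[Y_k\mid\sigma]=\beta\sigma_k$ with $\beta=E[Y^2]/M>0$. By symmetry and Jensen's inequality,

$$E\sup_{n\ge N}|\langle w_n,\sigma\rangle|\le2E\sup_{n\ge N}\langle w_n,\sigma\rangle^+\le\frac2\beta E\sup_{n\ge N}\langle w_n,\mathbf Y\rangle^+\to0 .$$

Lemma 6.2(ii) and (5) now give (d). ∎

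**Proof of Corollary 3.3.** The row sums tend to one, so the Borel property says that $\langle a_n,\sigma\rangle\to0$ almost surely. If it holds, bounded convergence and Lemma 6.2(ii) give the repertoire.

Conversely, the vectors that approximate $a_n^+$ and $a_n^-$ are bounded in $\ell_1$ and tend to zero in every coordinate. Lemma 6.1, applied to a fair sign and to its negative, gives $\langle a_n^\pm,\sigma\rangle\to0$. ∎

Let $W_p$ be the random set that contains each index independently with probability $p$. For a vector $\mu$ write $\mu(S)=\sum_{k\in S}\mu_k$.

The next lemma is a form of the theorem of Park and Pham (2024), and Pham (2025) gives sharper constants. For completeness I include a proof, which follows the truncation argument of Bednorz, Martynek, and Meller (2022).

**Lemma 6.3** *Let $\mathcal M$ be a finite family of probability vectors on a finite set, and let $p,\gamma\in(0,1)$. Suppose that, with probability at least $1/2$, $\mu(W_p)<\gamma$ for all $\mu\in\mathcal M$. Put $q=p\,2^{-1/(1-\gamma)}/8$. Then there is a repertoire with $\sum_{A\in\mathcal A}q^{|A|}\le1$ such that the support of every $\mu\in\mathcal M$ contains a member of $\mathcal A$.*

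**Proof.** Call a set $B$ *bad* if $\mu(B)<\gamma$ for all $\mu\in\mathcal M$. For a bad $B$, let $r(\mu,B)$ be the largest $r\in[0,1]$ at which

$$\phi_{\mu,B}(r)=\sum_{k\in B}\min(\mu_k,r)-\gamma\sum_k\min(\mu_k,r)$$

is nonnegative. Put $H(\mu,B)=\{k:\mu_k>r(\mu,B)\}$.

The function $\phi_{\mu,B}$ is continuous and piecewise linear. It vanishes at zero and is negative for $r\ge\max_k\mu_k$. So $H=H(\mu,B)$ is a nonempty subset of the support of $\mu$, and the right derivative of $\phi_{\mu,B}$ at $r(\mu,B)$ is negative. This derivative is $|H\cap B|-\gamma|H|$. Hence $|H\setminus B|>(1-\gamma)|H|$.

Fix a bad $B$ and $\mu\in\mathcal M$. Call $\nu\in\mathcal M$ a *candidate* if $H(\nu,B)\setminus B$ lies in the support of $\mu$. The vector $\mu$ itself is one. Choose a candidate that minimizes

$$(j,l)=\big(|H(\nu,B)|,\ |H(\nu,B)\setminus B|\big)$$

lexicographically, and set $A=H(\nu,B)\setminus B$. Say that the pair $(B,A)$ has *type* $(j,l)$ and *witness* $\nu$. We have $1\le l\le j<l/(1-\gamma)$. Let $\mathcal A(B)$ be the family of the sets $A$ obtained as $\mu$ varies. It has the required covering property.

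I claim that, for a given set $Z$, at most $2^j$ pairs of type $(j,l)$ have $B\cup A=Z$. Fix one such pair $(B',A')$, with witness $\nu$. Put $r=r(\nu,B')$ and $H=H(\nu,B')$, so that $H\subset Z$ and $|H|=j$.

Let $(B,A)$ be any such pair, obtained from some $\mu$. Both $B$ and $B'$ arise from $Z$ by removing $l$ points, and $\nu_k>r$ at all the points removed for $B'$. Therefore $\phi_{\nu,B}(r)\ge\phi_{\nu,B'}(r)\ge0$, which gives $H(\nu,B)\subset H\subset Z$.

In particular $H(\nu,B)\setminus B\subset A$. So $\nu$ is a candidate for $B$ and $\mu$, and its two counts are at most $j$ and $l$. Minimality forces equality in both, so $A=H(\nu,B)\setminus B\subset H$. Since $A$ determines $B=Z\setminus A$, the claim follows.

For a pair of type $(j,l)$ we have $P(W_p=B)\le p^{-l}P(W_p=Z)$. Consequently

$$E\Big[\mathbf 1_{\{W_p\text{ bad}\}}\sum_{A\in\mathcal A(W_p)}q^{|A|}\Big]\le\sum_{l\ge1}(q/p)^l\sum_{j<l/(1-\gamma)}2^j\le2\sum_{l\ge1}8^{-l}<\frac12 .$$

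The set $W_p$ is bad with probability at least $1/2$. So some bad $B$ has $\sum_{A\in\mathcal A(B)}q^{|A|}\le1$. ∎

**Proof of Proposition 3.4.** Note that $-U_w(-\xi_p)=\limsup_nw_n(W_p)$.

*Step 1: $\kappa(w)\le1-c(w)$.* Let $c>0$ be an averaged share, with a repertoire of growth rate $h$. The vectors $v_n\le w_n/c$ tend to zero in every coordinate, and $w_n(W_p)\le1-c+c\,v_n(W_p)$. Lemma 6.1 gives

$$\limsup_nw_n(W_p)\le1-c-cV_h(-\xi_p).$$

Letting $p\downarrow0$ gives $\kappa(w)\le1-c$.

*Step 2: a repertoire that meets all heavy sets.* Suppose $\kappa(w)<\theta<\theta'<1$. There are $p$ and $N$ such that, with probability at least $1/2$, $w_n(W_p)<\theta$ for all $n\ge N$.

Fix $M\ge N$. For each $n\in[N,M]$ and each $S\subset\{0,\dots,n\}$ with $w_n(S)\ge\theta'$, take the restriction of $w_n$ to $S$, normalized to total mass one. These vectors satisfy the hypothesis of Lemma 6.3 with $\gamma=\theta/\theta'$. We get a repertoire $\mathcal A_M$, and the number $q$ does not depend on $M$.

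Pass to a subsequence along which the indicator functions of the families $\mathcal A_M$ converge pointwise. The limit $\mathcal A$ satisfies $\sum_Aq^{|A|}\le1$ by Fatou's lemma, so $h(\mathcal A)<\infty$. A finite set has finitely many subsets, so the covering property survives:

$$\text{if } n\ge N,\ S\subset\{0,\dots,n\}\text{ and } w_n(S)\ge\theta',\text{ then } S\text{ contains a member of }\mathcal A. \tag{6}$$

*Step 3: duality.* Fix $n\ge N$. Let $\mathcal A^n$ consist of the members of $\mathcal A$ contained in $\{0,\dots,n\}$. It is nonempty by (6). Suppose that no $v\in\operatorname{conv}\mathcal A^n$ has $(1-\theta')v\le w_n$.

Separate the compact convex set $(1-\theta')\operatorname{conv}\mathcal A^n$ from $\{y\in\mathbb R^{n+1}:y\le w_n\}$. This gives a vector $f\ge0$ with

$$\langle w_n,f\rangle<(1-\theta')x,\qquad\text{where }x=\min_{A\in\mathcal A^n}\langle u_A,f\rangle .$$

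The set $S=\{k\le n:f_k<x\}$ contains no member of $\mathcal A$. By (6), $w_n(S)<\theta'$. Then $\langle w_n,f\rangle\ge(1-\theta')x$, a contradiction.

So $1-\theta'$ is an averaged share. Letting $\theta'\downarrow\kappa(w)$ gives $c(w)\ge1-\kappa(w)$, an inequality that is trivial when $\kappa(w)=1$.

*Step 4: maximin.* If the mode is maximin, then $\kappa(w)=1$. Conversely, if $\kappa(w)=1$, monotonicity in $p$ gives $\limsup_nw_n(W_p)=1$ for every $p>0$. The set $\{k:X_k\le\min X+\eta\}$ is distributed as $W_p$ for some $p>0$. Hence $U_w(X)\le\min X+\eta$ for every $\eta>0$. ∎

**Proof of Proposition 4.1.** (i) Apply Lemma 6.2(i) to $T=\{w_n:n\ge N\}$, for which $b\le\Delta_N$. If $L_0b^{1/3}<1$, then (5) gives $\delta_N\le2L_0b^{1/3}$. Otherwise the same bound holds because $\delta_N\le2$ always. This proves the first inequality.

The second is trivial if $\delta_N\ge1$. Otherwise take $\delta\in(\delta_N,1)$ and a repertoire satisfying (1). Hoeffding's inequality gives

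$$P\big(|\langle u_A,\sigma\rangle|>\sqrt{2\delta}\,\big)\le2e^{-\delta|A|}.$$

So outside an event of probability $2\delta$, we have $|\langle w_n,\sigma\rangle|\le\delta+\sqrt{2\delta}$ for all $n\ge N$. Hence $\Delta_N\le3\delta+\sqrt{2\delta}\le5\sqrt\delta$. Let $\delta\downarrow\delta_N$.

(ii) Take a repertoire satisfying (1). Since $\delta<1/16$, every sample has at least $1/\delta$ elements. Replacing an initial assessment by an independent payoff therefore changes each sample mean by at most $\delta$.

By Hoeffding's inequality and a union bound, outside an event of probability $2J\delta$,

$$|\alpha_i(n)-E[X_i]|\le2\delta+\sqrt{\delta/2}\le2\sqrt\delta<\gamma/2$$

for all $i$ and all $n\ge N$. On this event no suboptimal action can lead once all actions have been tried $N$ times. ∎

## 6.2 Results used in the proofs

**Theorem 6.4 (Kusuoka, 2001; Jouini, Schachermayer, and Touzi, 2006)** *Let $U$ be a law invariant coherent utility. There is a nonempty set $\mathcal G$ of continuous, concave, nondecreasing functions $g:[0,1]\to[0,1]$, with $g(0)=0$ and $g(1)=1$, such that*

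$$U(X)=\inf_{g\in\mathcal G}U^g(X),\qquad U^g(X)=\int_0^1F_X^{-1}(s)\,dg(s).$$

Kusuoka assumes the Fatou property. The second paper shows that it follows from the other axioms.

**Theorem 6.5 (Massart, 1990)** *The empirical distribution function $\hat F$ of $m$ independent draws from $F$ satisfies $P(\sup_x|\hat F(x)-F(x)|>\eta)\le2e^{-2m\eta^2}$ for every $\eta>0$.*

**Theorem 6.6 (Bednorz and Latała, 2014; Talagrand, 1987)** *There is a universal constant $L$ with the following property. Let $T\subset\ell_2$ be countable, with $b=E\sup_{w\in T}\langle w,\sigma\rangle<\infty$. Then $T\subset T_1+T_2$, where:*

1. *$\|a\|_1\le Lb$ for all $a\in T_1$;*
2. *there are partitions $\mathcal P_0,\mathcal P_1,\dots$ of $T_2$, each refining the previous one, with $|\mathcal P_0|=1$ and $|\mathcal P_j|\le2^{2^j}$, such that*

$$\sum_{j\ge0}2^{j/2}\operatorname{diam}P_j(x)\le Lb\quad\text{for all } x\in T_2 .$$

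*Here $P_j(x)$ is the cell of $\mathcal P_j$ that contains $x$, and diameters are taken in $\ell_2$.*

Theorem 1.1 of Bednorz and Latała gives the decomposition, with the expected Gaussian supremum over $T_2$ at most $Lb$. The majorizing measure theorem, in the form stated in Talagrand (2014), turns this bound into the partitions.

# References

ACERBI, C. (2002): "Spectral Measures of Risk: A Coherent Representation of Subjective Risk Aversion," *Journal of Banking and Finance*, 26, 1505–1518.

AHMADI-JAVID, A. (2012): "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, 155, 1105–1123.

ARTZNER, P., F. DELBAEN, J.-M. EBER, AND D. HEATH (1999): "Coherent Measures of Risk," *Mathematical Finance*, 9, 203–228.

BEDNORZ, W., AND R. LATAŁA (2014): "On the Boundedness of Bernoulli Processes," *Annals of Mathematics*, 180, 1167–1203.

BEDNORZ, W., R. MARTYNEK, AND R. MELLER (2022): "The Suprema of Selector Processes with the Application to Positive Infinitely Divisible Processes," arXiv preprint.

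DENRELL, J. (2007): "Adaptive Learning and Risk Taking," *Psychological Review*, 114, 177–187.

DENRELL, J., AND J. G. MARCH (2001): "Adaptation as Information Restriction: The Hot Stove Effect," *Organization Science*, 12, 523–538.

ERDŐS, P., AND A. RÉNYI (1970): "On a New Law of Large Numbers," *Journal d'Analyse Mathématique*, 23, 103–111.

FUDENBERG, D., G. LANZANI, AND P. STRACK (2026): "Limited Memory, Learning, and Stochastic Choice," mimeo.

HAUPT, A., AND A. NARAYANAN (2024): "Risk Preferences of Learning Algorithms," *Games and Economic Behavior*; arXiv:2205.04619.

HILL, J. D. (1951): "The Borel Property of Summability Methods," *Pacific Journal of Mathematics*, 1, 399–409.

JOUINI, E., W. SCHACHERMAYER, AND N. TOUZI (2006): "Law Invariant Risk Measures Have the Fatou Property," *Advances in Mathematical Economics*, 9, 49–71.

KUSUOKA, S. (2001): "On Law Invariant Coherent Risk Measures," *Advances in Mathematical Economics*, 3, 83–95.

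MASSART, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

PARK, J., AND H. T. PHAM (2024): "On a Conjecture of Talagrand on Selector Processes and a Consequence on Positive Empirical Processes," *Annals of Mathematics*, 199, 1293–1321.

PHAM, H. T. (2025): "A Sharp Version of Talagrand's Selector Process Conjecture and an Application to Rounding Fractional Covers," *Proceedings of the 57th ACM Symposium on Theory of Computing*.

SARIN, R. (2000): "Decision Rules with Bounded Memory," *Journal of Economic Theory*, 90, 151–160.

SARIN, R., AND F. VAHID (1999): "Payoff Assessments without Probabilities: A Simple Dynamic Model of Choice," *Games and Economic Behavior*, 28, 294–309.

SUTTON, R. S., AND A. G. BARTO (1998): *Reinforcement Learning: An Introduction*. Cambridge, Mass.: MIT Press.

TALAGRAND, M. (1987): "Regularity of Gaussian Processes," *Acta Mathematica*, 159, 99–149.

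——— (2014): *Upper and Lower Bounds for Stochastic Processes*. Heidelberg: Springer.

VOSTROKNUTOV, A. (2007): "Non-probabilistic Decision Making with Memory Constraints," MPRA Paper 2653. Short version in *Economics Letters*, 117 (2012), 303–305.
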